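\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\ind}{\mathbf 1}
\newcommand{\M}{\mathbb M}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Level-free reconciliation of Bayes and empirical Bayes intervals characterizes normality among regular two-level models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-level normal model with $m$ areas, Sen, Hirose and Lahiri found a prior under which the expected posterior coverage of an empirical Bayes interval agrees with its empirical Bayes coverage up to $o(m^{-1})$. Their prior does not depend on the confidence level. They asked whether the reconciliation extends to non-normal models. We let the sampling errors and the random effects have arbitrary known symmetric shapes, with positive densities that satisfy smoothness and third-moment conditions. Unless both shapes are normal, there are two levels and a compact range of the variance component over which the largest gap between the coverages is of order at least $m^{-1}$. This holds for all consistent equal-tailed intervals, and for all priors that are flat in the regression coefficients and satisfy mild continuity and growth conditions. The proof rests on a new characterization of pairs of normal distributions. We also construct random effect densities, arbitrarily close to the normal, for which no such prior works at even one level. Finally, the conditions on the densities cannot simply be dropped: with uniform errors and Student $t_2$ random effects, the balanced model without covariates has an explicit prior that matches at every level with error $O(m^{-3/2})$.
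\end{abstract}

\section{Introduction}

Two-level models are the standard tool for combining direct survey estimates with auxiliary data in small area estimation (SAE). Following \citet{FH}, most of the theory takes both levels to be normal. Heavier tails are often preferred when some areas are outlying \citep{DL}, so it matters which results of the normal theory survive. Some do. For example, the Prasad--Rao estimator of mean squared error remains second-order unbiased for non-normal random effects \citep{LR}.

In this article we consider the following model. For $j=1,\dots,m$,
\begin{align}
\text{Level 1:}\quad & y_j=\theta_j+\sqrt{D_j}\,e_j, && e_j\sim f,\label{L1}\\
\text{Level 2:}\quad & \theta_j=x_j^\top\beta+\sqrt A\,v_j, && v_j\sim g,\label{L2}
\end{align}
where all the $e_j$ and $v_j$ are independent. The densities $f$ and $g$, the constants $D_j$ and the covariates $x_j\in\mathbb R^p$ are known. The hyperparameter $\eta=(\beta,A)$ is unknown. The Fay--Herriot model is the case $f=g=\phi$, the standard normal density.

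An empirical Bayes confidence interval (EBCI) for the mean $\theta_i$ of a fixed area $i$ estimates two quantiles of the law of $\theta_i$ given $y_i$ and $\eta$. The hierarchical Bayes approach adds
\begin{equation}\label{L3}
\text{Level 3:}\quad p(\beta,A)\propto\pi(A),\qquad \beta\in\mathbb R^p,\ A>0.
\end{equation}
An interval $I_\alpha$ of nominal level $1-\alpha$ then has an empirical Bayes (EB) coverage and an expected posterior coverage. We call their difference the \emph{coverage gap}:
\begin{equation}\label{gap}
\Delta_{m,\alpha}(\eta)=P_\eta(\theta_i\in I_\alpha)-E_\eta\big[P^\pi(\theta_i\in I_\alpha\mid y)\big].
\end{equation}
Here $P_\eta$ and $E_\eta$ refer to Levels 1 and 2. We ask for which $f$ and $g$ one prior can make the gap $o(m^{-1})$ at every level.

\section{Existing literature}

\subsection{Interval estimation of small area means}

The plug-in interval of \citet{Cox} has EB coverage error $O(m^{-1})$. In the normal model, \citet{YL} and \citet{Hir} reduced the error to $O(m^{-3/2})$ by adjusting the likelihood for $A$. We write $I^{\rm YL}$ and $I^{\rm N}$ for their intervals. The parametric bootstrap also removes the $m^{-1}$ term \citep{CLL}, and it is available for non-normal parametric models \citep{HM}. Thus accurate EB coverage by itself does not require normality.

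\subsection{Matching priors}

\citet{SHL} call a prior \emph{matching} if both coverages in \eqref{gap} equal $1-\alpha+o(m^{-1})$. For $I^{\rm YL}$ and $I^{\rm N}$ in the normal model they obtained
\begin{equation}\label{shl}
\pi_i(A)\propto A(A+D_i)\sum_{j=1}^m(A+D_j)^{-2}.
\end{equation}
For equal $D_j$ this is the quantile matching prior of \citet{DGM}. The adjustments that define both intervals depend on $\alpha$, yet $\alpha$ cancels from \eqref{shl}. We call such a prior \emph{level-free}. Without this property, the 90\% and 95\% intervals for the same area would be justified by different posterior distributions. Sen, Hirose and Lahiri close by proposing an extension to non-normal models.

The closest earlier work on dependence on the level concerns prediction of a future observation from an i.i.d.\ sample. \citet{DMGS} expressed the $m^{-1}$ term of the coverage error as a divergence. For highest density regions and a scalar parameter, they noted that a level-free prior exists exactly when a certain function of the parameter and the level factorizes. \citet{Sw} studied the multiparameter case and suggested that level-free priors are rare outside group models. For unobservable random effects, matching conditions were derived by \citet{CKM}.

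In a one-level location--scale model the shape of the distribution is irrelevant, because the right Haar prior matches exactly at all levels \citep{SMG}. The known $D_j$ in \eqref{L1} destroy scale invariance, so that argument is not available here.

\subsection{Our contribution}

Under the regularity conditions of Section \ref{sec:not}, we obtain the following results.
\begin{enumerate}
\item Level-free matching forces a function $K$ of the variance ratio and the level to factorize (Theorem \ref{th1} and Proposition \ref{prop1}). The form of this condition is familiar from the work just cited. Our derivation needs no derivatives of the prior and no expansion of the interval, so it covers every second-order correction at once.
\item The function $K$ factorizes if and only if both $f$ and $g$ are normal (Theorem \ref{th2}). This is our main result. It gives a lower bound of order $m^{-1}$ in every other regular symmetric model (Theorem \ref{th3}).
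\item There are regular models, arbitrarily near the normal one, in which matching fails at every single level (Theorem \ref{th4}).
\end{enumerate}
Outside the regularity conditions, we construct a non-normal model that does have a level-free matching prior (Theorem \ref{th5}). To our knowledge, Theorems \ref{th2}--\ref{th5} are new.

Section \ref{sec:exp} expands the gap, Section \ref{sec:prior} gives the characterization and the lower bounds, and Section \ref{sec:sp} treats special cases. Appendix \ref{appA} proves the main results and Appendix \ref{appB} proves the lemmas.

\section{Notations and regularity conditions}\label{sec:not}

We use the following notation:\\
$v\sim g$ and $e\sim f$ are independent, with distribution functions $G$ and $F$;\\
$\rho_h=-h'/h$ for $h\in\{f,g\}$, and $s(x)=x\rho_g(x)-1$, the scale score of $g$;\\
$Y=\sigma v+e$, the standardized observation of an area with $A/D_i=\sigma^2$;\\
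$U$, the conditional distribution function of $v$ given $Y$, evaluated at $v$;\\
$\mathcal I_m(A)$, the Fisher information about $A$ in $y=(y_1,\dots,y_m)$, divided by $m$;\\
$\|\Delta_{m,\alpha}\|_J=\sup\{|\Delta_{m,\alpha}(\beta,A)|:\beta\in\mathbb R^p,\ A\in J\}$ for a compact interval $J\subset(0,\infty)$;\\
$C$ and $c$, positive constants that do not depend on $m$.

The variable $U$ is uniform on $(0,1)$ and independent of $Y$. Define
\begin{equation}\label{K}
K(\sigma,u)=-E\big[s(v)\ind\{U\le u\}\big],\qquad K_\alpha(A)=K\big(\sqrt{A/D_i},\,1-\alpha/2\big).
\end{equation}
Thus $K$ measures how fast, on average, the conditional probability of lying below the true $u$-quantile changes when the assumed scale of the random effects changes.

\begin{enumerate}
\item[R1:] Each $h\in\{f,g\}$ is positive and Lipschitz on $\mathbb R$, is twice continuously differentiable away from $0$, has mean zero, and satisfies
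\[
\int(1+|x|)^3\{1+(1+|x|)|\rho_h(x)|\}^3h(x)\,dx<\infty .
\]
\item[R2:] $f$ and $g$ are symmetric.
\item[R3:] The sequence $x_1,x_2,\dots$ is bounded, the least eigenvalue of $m^{-1}\sum_{j\le m}x_jx_j^\top$ has a positive lower limit, and $0<\inf D_j\le\sup D_j<\infty$. We allow $p=0$.
\item[R4:] The prior $\pi=\pi_m$ may depend on $m$, $i$ and the design. With the normalization $\pi_m(1)=1$, the functions $\log\pi_m$ are equicontinuous on compact subsets of $(0,\infty)$, and $\sup_m\int\pi_m(A)(1+A)^{-k_0}dA<\infty$ for some $k_0\ge0$.
\item[R5:] The endpoints of $I_\alpha$ differ by $o_p(1)$ from the $\alpha/2$ and $1-\alpha/2$ quantiles of $\theta_i$ given $(y_i,\eta)$, when $\eta$ is drawn uniformly from any fixed compact box and $y$ from $P_\eta$.
\end{enumerate}

Condition R1 allows normal, logistic, Laplace and Student $t_\nu$ ($\nu>3$) densities, and centered finite normal mixtures. Condition R4 allows \eqref{shl} and the flat, inverse gamma and half-Cauchy priors. Condition R5 holds if the endpoints are consistent at each $\eta$. It therefore covers plug-in intervals with any asymptotically negligible correction, including $I^{\rm YL}$ and $I^{\rm N}$ in the normal model. By Lemma \ref{lem1} it also covers the equal-tailed credible interval, for which the gap is simply the EB coverage error.

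\section{Asymptotic expansion of the coverage gap}\label{sec:exp}

We expand local averages of the gap, in the spirit of \citet{Wood} and \citet{BG}.

\begin{theorem}\label{th1}
Suppose that R1--R5 hold. Let $\nu$ be a function on $(0,\infty)$ and $w$ a probability density on $\mathbb R^p$, both continuously differentiable with compact support. Then
\begin{equation}\label{exp}
m\iint w(\beta)\nu(A)\Delta_{m,\alpha}(\beta,A)\pi_m(A)\,d\beta\,dA
=-\int\nu'(A)\frac{\pi_m(A)K_\alpha(A)}{A\,\mathcal I_m(A)}\,dA+o(1).
\end{equation}
\end{theorem}

\begin{remark}\textbf{[Matching equation]}
On a range of $A$ where $K_\alpha>0$, the leading term in \eqref{exp} vanishes for
\[
\pi_m(A)\propto A\,\mathcal I_m(A)/K_\alpha(A).
\]
If $f=g=\phi$, then $K_\alpha(A)=z\phi(z)D_i/(A+D_i)$ with $z=\Phi^{-1}(1-\alpha/2)$, and $2m\mathcal I_m(A)=\sum_j(A+D_j)^{-2}$. We recover \eqref{shl}. The level cancels because $K_\alpha(A)$ is a function of $\alpha$ times a function of $A$.
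\end{remark}

All our lower bounds use the following consequence.

\begin{proposition}\label{prop1}
Suppose that R1--R5 hold at the levels $\alpha_1,\alpha_2$, which may coincide, with the same prior. Let
\begin{equation}\label{eps}
\varepsilon=\liminf_{m\to\infty}\ m\max_{k=1,2}\|\Delta_{m,\alpha_k}\|_J,\qquad J=[A_1,A_2],\quad A_1<A_2.
\end{equation}
\begin{enumerate}
\item[(i)] If $\varepsilon=0$, then $K_{\alpha_1}$ and $K_{\alpha_2}$ are constant multiples of one positive function on $J$.
\item[(ii)] If $K_{\alpha_1}$ and $K_{\alpha_2}$ are positive on $J$, then
\begin{equation}\label{explicit}
\varepsilon\ge\frac{4}{E[s(v)^2]}\left|\log\frac{K_{\alpha_1}(A_2)K_{\alpha_2}(A_1)}{K_{\alpha_1}(A_1)K_{\alpha_2}(A_2)}\right|
\Bigg/\int_J\Big(\frac1{K_{\alpha_1}}+\frac1{K_{\alpha_2}}\Big)\frac{dA}{A}.
\end{equation}
\end{enumerate}
\end{proposition}

The bound \eqref{explicit} involves neither the prior, nor the intervals, nor the other areas.

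\section{Existence of the desired prior}\label{sec:prior}

\subsection{One prior for all levels}

We say that $K$ \emph{factorizes} if $K(\sigma_1,u_1)K(\sigma_2,u_2)=K(\sigma_1,u_2)K(\sigma_2,u_1)$ for all $\sigma_1,\sigma_2>0$ and $u_1,u_2\in(0,1)$. The next theorem does not assume symmetry.

\begin{theorem}\label{th2}
Suppose that R1 holds. Then $K$ factorizes if and only if $f$ and $g$ are both normal.
\end{theorem}

The proof has three steps. Factorization as $\sigma\to0$ forces $g$ to be normal or Student. Factorization as $\sigma\to\infty$ gives a differential equation for $F^{-1}$, which in the Student case forces the errors to be bounded above. In the normal case a comparison argument shows that $f$ is normal.

\begin{theorem}\label{th3}
Suppose that R1--R3 hold and that $f$ or $g$ is not normal. Then there are levels $\alpha_1,\alpha_2\in(0,1)$ and a compact interval $J$, depending only on $f$, $g$ and $D_i$, such that
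\[
\liminf_{m\to\infty}\ m\max_{k=1,2}\|\Delta_{m,\alpha_k}\|_J>0
\]
for all priors satisfying R4 and all intervals satisfying R5.
\end{theorem}

In particular, the two coverages cannot both be nominal to $o(m^{-1})$ at both levels, uniformly on $J$.

\begin{remark}\textbf{[Order of the bound]}
By Theorem \ref{th1}, every prior satisfying R4 makes local averages of the gap $O(m^{-1})$. Theorem \ref{th3} says that no choice among these priors brings the gap below that order at all levels, unless the model is normal.
\end{remark}

\subsection{One prior for a single level}

One might accept a different prior for each level. Even this can be impossible.

\begin{theorem}\label{th4}
Suppose that R3 holds, and consider either of the following settings.
\begin{enumerate}
\item[(i)] $g=\phi$, $f$ is the density of $0.99\,N(0,1)+0.01\,N(0,100)$, and $0.05\le\alpha\le0.1$.
\item[(ii)] $f=\phi$, $g=g_n$ with $n\ge n_0$, and $0<\alpha<1$. Here $n_0$ does not depend on $\alpha$, and the $g_n$ are the smooth symmetric densities \eqref{gn}, which satisfy $\sup_x|g_n(x)/\phi(x)-1|\to0$.
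\end{enumerate}
Then there is a compact interval $J$ such that $\liminf_m m\|\Delta_{m,\alpha}\|_J>0$ for all priors satisfying R4 and all intervals satisfying R5.
\end{theorem}

In both settings $K_\alpha$ changes sign, so the matching equation has no positive solution.

\section{Special cases}\label{sec:sp}

\subsection{Normal sampling errors}

For two common robust models, the levels in Theorem \ref{th3} can be the conventional ones.

\begin{corollary}\label{cor1}
Suppose that R3 holds, $f=\phi$, and $g$ is logistic or Student $t_5$. Then the conclusion of Theorem \ref{th3} holds with $\alpha_1=0.1$ and $\alpha_2=0.05$.
\end{corollary}

\subsection{Two-level model without covariates}

When $p=0$, symmetry can be dropped if we use one-sided limits, as \citet{DGM} do.

\begin{corollary}\label{cor2}
Suppose that R1 and R3 hold with $p=0$, and that $f$ or $g$ is not normal. Then the conclusion of Theorem \ref{th3} holds for intervals $I_\alpha=(-\infty,\hat q]$, where $\hat q$ is consistent for the $1-\alpha$ conditional quantile in the sense of R5.
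\end{corollary}

\subsection{Bounded sampling errors}

The proof of Theorem \ref{th2} excludes Student random effects because they would require errors that are bounded above. Such a model does exist.

\begin{theorem}\label{th5}
Let $p=0$ and $D_j=1$ for all $j$. Let $f$ be uniform on $[-1,1]$ and let $g(x)=\frac12(1+x^2)^{-3/2}$, a rescaled $t_2$ density. Write $p_A$ for the density of $y_j$, and $\mathcal I(A)$ for its Fisher information. Then
\begin{equation}\label{Kt2}
K(\sqrt A,u)=8u(1-u)(2u-1)\int p_A(y)^3dy .
\end{equation}
The prior
\[
\pi(A)\propto A\,\mathcal I(A)\Big/\int p_A(y)^3dy
\]
gives a proper posterior for $m\ge3$. For every $u\in(0,1)$, the posterior $u$-quantile $\hat q_u$ of $\theta_i$ satisfies
\[
P_A(\theta_i\le\hat q_u)=u+O(m^{-3/2}),
\]
uniformly for $A$ in compact subsets of $(0,\infty)$.
\end{theorem}

So in this model each equal-tailed credible interval is also a second-order correct EBCI, under one prior for all levels.

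\section{Discussion}

The cancellation of the level in the prior of Sen, Hirose and Lahiri is a property of the normal model. Among the regular models considered here, it fails as soon as either level is non-normal. Recalibrating the interval does not help, because \eqref{exp} depends on the interval only through its limit.

Our lower bounds concern matching uniformly on compact sets, intervals that estimate conditional quantiles, and priors satisfying R4. We have not treated intervals of other shapes or priors that oscillate faster and faster with $m$. Theorem \ref{th5} shows that exceptions exist outside R1, and we do not know the full list.

\appendix
\section{Appendix: Proofs of the main results}\label{appA}

We first state four lemmas. Write $\pi(d\eta)=\pi_m(A)\,d\beta\,dA$ and
\[
\M(d\eta,dy,d\eta^*)=\pi(d\eta)\,P_\eta(dy)\,\pi(d\eta^*\mid y).
\]
This $\sigma$-finite measure is symmetric in $\eta$ and $\eta^*$. Let $\M^-$ be the same measure built from $y_{-i}=(y_j)_{j\ne i}$. We write $\M[\cdot]$ for integrals.

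\begin{lemma}\label{lem1}\textbf{[Concentration]}
Under R1, R3 and R4, the posterior is proper for large $m$. For each compact set $\mathcal C$ of hyperparameters and all $0<r\le1$,
\[
\M(\eta\in\mathcal C,\ |\eta^*-\eta|>r)\le C(\sqrt m\,r)^{-3}.
\]
The same holds for $\M^-$.
\end{lemma}

\begin{lemma}\label{lem2}\textbf{[Second moments]}
Assume R1, R3, R4, and either R2 or $p=0$. Let $m\mathcal F_m(\eta)$ be the Fisher information matrix of $y$. It is block diagonal in $(\beta,A)$. On compact sets, the $\mathcal F_m$ are equicontinuous, bounded and, for large $m$, uniformly positive definite. For continuous $\varphi$ with compact support and $0<\delta\le1$,
\[
\tfrac m2\,\M^-\big[\varphi(\eta)(\eta^*-\eta)(\eta^*-\eta)^\top\ind\{|\eta^*-\eta|\le\delta\}\big]=\int\varphi\,\mathcal F_m^{-1}d\pi+o(1).
\]
\end{lemma}

The next two lemmas use the Stein kernel $\tau$ of $g$ \citep{Stein} and a functional $b$ of $f$:
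\[
\tau(x)=\frac1{g(x)}\int_x^\infty tg(t)\,dt,\qquad
b(u)=E\big[(\ind\{e\le T(u)\}-u)(e-T(u))^2\big],\qquad T=F^{-1}.
\]
If $f$ is symmetric, then $b(1-u)=-b(u)$. If $f=\phi$, then $b(\Phi(z))=z\phi(z)$.

\begin{lemma}\label{lem3}\textbf{[Small variance ratio]}
Assume R1 and let $q=G^{-1}(u)$. Then $K(\sigma,u)$ is continuous in $\sigma$ and tends to $qg(q)$ as $\sigma\to0$. If $q\ne0$,
\[
K(\sigma,u)=qg(q)-\tfrac12\sigma^2E[\rho_f(e)^2]\,s'(q)\tau(q)^2g(q)+o(\sigma^2).
\]
\end{lemma}

\begin{lemma}\label{lem4}\textbf{[Large variance ratio]}
Assume R1. Suppose that $g$ is symmetric and that $s$ has a bounded continuous second derivative on $\mathbb R$. Then
\[
\lim_{\sigma\to\infty}\sigma^2K(\sigma,u)=-\tfrac12E[s''(v)]\,b(1-u).
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
Let $\psi(\eta)=w(\beta)\nu(A)$ and let $f_\eta$ be the joint density of $(\theta_i,y_i)$. Put
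\[
\chi=\ind\{\theta_i\in I_\alpha\}-P^\pi(\theta_i\in I_\alpha\mid y),\qquad
H(\eta)=\iint\chi f_\eta\,d\theta_i\,dy_i .
\]
The function $H$ also depends on $y_{-i}$. We have $|H|\le1$ and $\Delta_{m,\alpha}(\eta)=E_\eta H(\eta)$.

In the three-level model $\chi$ has mean zero given $y$, hence also given $y_{-i}$. That is, $\int H(\eta^*)\pi(d\eta^*\mid y_{-i})=0$. By the symmetry of $\M^-$ we obtain the exact identity
\begin{equation}\label{id}
\int\psi\,\Delta_{m,\alpha}\,d\pi=\M^-\big[\psi(\eta)\{H(\eta)-H(\eta^*)\}\big]
=\tfrac12\M^-\big[\{\psi(\eta^*)-\psi(\eta)\}\{H(\eta^*)-H(\eta)\}\big].
\end{equation}

Fix a small $\delta>0$. The last integrand vanishes unless $\eta$ or $\eta^*$ lies in the support of $\psi$. By Lemma \ref{lem1} and symmetry, the region $|\eta^*-\eta|>\delta$ contributes $O(m^{-3/2})$. On the remaining region both points lie in a compact set $\mathcal C$. There $m|\eta^*-\eta|^2$ is uniformly integrable, again by Lemma \ref{lem1}.

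Since $g'$ and $(xg)'$ are integrable, $\eta\mapsto f_\eta$ is continuously differentiable in $L^1$, with score
\[
\mathcal S=\big(x_i\rho_g(v_i)/\sqrt A,\ s(v_i)/(2A)\big).
\]
As $|\chi|\le1$, it follows that, uniformly in $m$, $y_{-i}$ and $\eta\in\mathcal C$,
\[
H(\eta^*)-H(\eta)=(\eta^*-\eta)^\top\dot H+o(|\eta^*-\eta|),\qquad \dot H=E_\eta[\chi\mathcal S\mid y_{-i}],
\]
and $\dot H$ is bounded.

The law of $\theta_i$ given $(y_i,\eta)$ is continuous in $\eta$ in total variation. By Lemma \ref{lem1}, the posterior of $\theta_i$ therefore approaches it in total variation, in measure on $\{\eta\in\mathcal C\}$. Together with R5, this shows that $\chi$ converges in measure to $\ind\{\alpha/2\le U\le1-\alpha/2\}-(1-\alpha)$, where $U$ is computed from $(v_i,e_i)$. Hence $\dot H$ converges in measure to
\[
\kappa(\eta)=E\big[\ind\{\alpha/2\le U\le1-\alpha/2\}\,\mathcal S\big].
\]
Under R2, changing the signs of $v$ and $e$ sends $U$ to $1-U$, while $\rho_g$ is odd and $s$ is even. So $K(\sigma,1-u)=-K(\sigma,u)$ and $\kappa(\eta)=(0,-K_\alpha(A)/A)$.

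Now expand $\psi$ to first order in \eqref{id}. Uniform integrability lets us drop the remainders and replace $\dot H$ by $\kappa$. Lemma \ref{lem2} then gives
\[
m\int\psi\,\Delta_{m,\alpha}\,d\pi=\int\nabla\psi^\top\mathcal F_m^{-1}\kappa\,d\pi+o(1).
\]
This is \eqref{exp}, because $\mathcal F_m$ is block diagonal.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop1}}]
We may assume $\varepsilon<\infty$. Take a subsequence that attains the lower limit and along which $\pi_m\to\pi_\infty$ and $\mathcal I_m\to\mathcal I_\infty$ uniformly on $J$. This is possible by the Arzel\`a--Ascoli theorem, and both limits are positive and continuous.

Put $\Psi_k=\pi_\infty K_{\alpha_k}/(A\mathcal I_\infty)$. Theorem \ref{th1} gives $|\int\nu'\Psi_k|\le\varepsilon\int|\nu|\pi_\infty$ for every smooth $\nu$ supported inside $J$. So $\Psi_k$ is absolutely continuous and $|\Psi_k'|\le\varepsilon\pi_\infty$. If $\varepsilon=0$, then $\Psi_k$ is constant, which proves (i).

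The score of $y_j$ for $A$ is a conditional expectation of $s(v_j)/(2A)$, so $\mathcal I_\infty\le E[s(v)^2]/(4A^2)$. In case (ii) we get
\[
|(\log\Psi_k)'|\le\varepsilon E[s(v)^2]/(4AK_{\alpha_k}).
\]
Integrating over $J$ and using $\Psi_1/\Psi_2=K_{\alpha_1}/K_{\alpha_2}$ proves \eqref{explicit}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
Let $f$ and $g$ be normal. Put $Z=\Phi^{-1}(U)$ and $B=Ee^2/(Ee^2+\sigma^2Ev^2)$. Then $v/\sqrt{Ev^2}=\sqrt B\,Z+\sqrt{1-B}\,Y/\sqrt{EY^2}$, so $E[s(v)\mid Z]=B(Z^2-1)$. Hence $K(\sigma,\Phi(z))=Bz\phi(z)$, which factorizes.

Conversely, suppose that $K$ factorizes. Let $R(u)=qg(q)$ with $q=G^{-1}(u)$. Fix $u_2$ with $R(u_2)\ne0$ and let $\sigma_2\to0$ in the definition of factorization. By Lemma \ref{lem3},
\begin{equation}\label{fac}
K(\sigma,u)=\lambda(\sigma)R(u)
\end{equation}
for some function $\lambda$.

\medskip\noindent\textbf{Step 1: $g$ is normal or Student.}
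Comparing \eqref{fac} with the second-order term in Lemma \ref{lem3} gives a real constant $\gamma_0$ such that
\begin{equation}\label{ode1}
s'(x)\tau(x)^2=2\gamma_0x\qquad(x\ne0).
\end{equation}
The function $\tau$ is positive and continuous, with $\tau'=\rho_g\tau-x$ away from $0$. Also $\rho_g$ is bounded near $0$. Writing $c_0=\tau(0)>0$, we therefore have
\begin{equation}\label{volt}
\rho_g(x)=\frac{2\gamma_0}{x}\int_0^x\frac{t\,dt}{\tau(t)^2},\qquad
\tau(x)=c_0+\int_0^x\{\rho_g(t)\tau(t)-t\}\,dt .
\end{equation}
Define the real number $c_1$ by $\gamma_0=c_0(1+2c_1)$, and put
\[
\tau_*(x)=c_0+c_1x^2,\qquad \rho_*(x)=(1+2c_1)x/\tau_*(x).
\]
Then $(x\rho_*)'=2\gamma_0x/\tau_*^2$ and $\tau_*'=\rho_*\tau_*-x$. So this pair also solves \eqref{volt} wherever $\tau_*>0$.

Take a compact interval containing $0$ on which $\tau_*>0$. The first equation bounds $|\rho_g-\rho_*|(x)$ by $C$ times the supremum of $|\tau-\tau_*|$ between $0$ and $x$. The second equation and Gronwall's inequality then give $\tau=\tau_*$ and $\rho_g=\rho_*$ on the interval.

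If $c_1<0$, continuity would force $\tau$ to vanish at a finite point, which is impossible. If $c_1=0$, then $g$ is normal. If $c_1>0$, then $g$ is a rescaled Student density and $s$ is bounded. In both remaining cases $g$ is symmetric, $s''$ is bounded and continuous, and $\gamma_0>0$. Moreover $E[s''(v)]=E[s'(v)\rho_g(v)]>0$, because $s'(x)$ and $\rho_g(x)$ both have the sign of $x$.

\medskip\noindent\textbf{Step 2: $g$ is normal.}
Since $R(1-u)=-R(u)$, Lemma \ref{lem4} and \eqref{fac} give $b=\gamma R$ for a real constant $\gamma$. Put $a(u)=\int_u^1T=-\int_0^uT>0$. From
\[
b(u)=\int_0^u\{T(r)-T(u)\}^2dr-u\{Ee^2+T(u)^2\}
\]
we get $b'=2aT'-T^2-Ee^2$. Also $R'(u)=-s(G^{-1}(u))$. Hence
\begin{equation}\label{ode2}
T^2-2aT'=\Gamma,\qquad \Gamma(u)=\gamma\,s(G^{-1}(u))-Ee^2 .
\end{equation}
It follows that $(aT^2)'=-T\Gamma$. For $u$ near $1$ we have $T>0$ and $aT^2\le\int_u^1T^3$, which tends to $0$ because $E|e|^3<\infty$. Therefore
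\begin{equation}\label{avg}
T(u)^2\int_u^1T=\int_u^1T\,\Gamma .
\end{equation}
As $f$ is positive, $T(u)\to\infty$ when $u\to1$. By \eqref{avg}, $\Gamma$ is not bounded above. This excludes the Student case, and it also shows that $\gamma>0$.

\medskip\noindent\textbf{Step 3: $f$ is normal.}
Now $s(G^{-1}(\Phi(z)))=z^2-1$. Put
\[
S(z)=\frac{T(\Phi(z))}{\sqrt\gamma},\qquad L(z)=\frac1{\phi(z)}\int_z^\infty S\phi>0,\qquad k=1+\frac{Ee^2}\gamma .
\]
We must show that $S(z)=z$. Equations \eqref{ode2} and \eqref{avg}, and the definition of $L$, give
\begin{gather}
2LS'=S^2-z^2+k,\qquad L'=zL-S,\label{sys}\\
\{S(z)^2-z^2+k\}\int_z^\infty S\phi=\int_z^\infty(t^2-z^2)S(t)\phi(t)\,dt.\label{avg2}
\end{gather}

We first find the behavior of $S$ for large $z$, where $S\ge1$. The right side of \eqref{avg2} is positive, so $S(z)\ge z/2$. By the Cauchy--Schwarz inequality,
\[
\int_{2z}^\infty t^2S\phi\le C\Big(\int_{2z}^\infty t^4\phi\Big)^{1/2}=o\{1-\Phi(z)\}.
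\]
Splitting the integral in \eqref{avg2} at $2z$ gives $S^2-z^2+k\le3z^2+o(1)$, so $S(z)\le3z$.

Insert the bounds $t/2\le S(t)\le3t$ in \eqref{avg2}, and use
\[
\int_z^\infty t\phi(t)\,dt=\phi(z),\qquad \int_z^\infty(t^2-z^2)t\phi(t)\,dt=2\phi(z).
\]
We obtain $0\le S^2-z^2+k\le12$. Hence $d(z)=S(z)-z$ is $O(1/z)$. Let $d^*(z)=\sup_{t\ge z}|d(t)|$. Subtracting $2\int_z^\infty S\phi$ from both sides of \eqref{avg2} gives
\[
\{(S(z)+z)d(z)+k-2\}\int_z^\infty S\phi=\int_z^\infty(t^2-z^2-2)d(t)\phi(t)\,dt .
\]
Using $1\le t/z$, the right side is at most $4d^*(z)\phi(z)/z$ in absolute value. So for large $z$,
\begin{equation}\label{tail}
|(S(z)+z)d(z)+k-2|\le8d^*(z)/z .
\end{equation}

Suppose that $k\ne2$. By \eqref{tail}, $d$ eventually has the sign of $2-k$. Since $\int d\,\phi=0$, the function $d$ has a largest zero $z_0$. At that point \eqref{sys} reads $2L(z_0)S'(z_0)=k$. If $k>2$, then $d<0$ on $(z_0,\infty)$, so $0<L(z_0)<1$ and $S'(z_0)\le1$, a contradiction. If $k<2$, then $d>0$ on $(z_0,\infty)$, so $L(z_0)>1$ and $S'(z_0)\ge1$, again a contradiction.

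Thus $k=2$, and \eqref{tail} gives $d^*(z)\le8d^*(z)/z^2$. So $(S,L)=(z,1)$ for large $z$. Both pairs solve the system \eqref{sys}, which is smooth on $\{L>0\}$. By uniqueness they agree on all of $\mathbb R$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th3}}]
By Theorem \ref{th2}, some $2\times2$ matrix $(K(\sigma_l,u_k))$ is nonsingular. Since $K(\sigma,1-u)=-K(\sigma,u)$, we may take $u_1,u_2>1/2$. Put $\alpha_k=2(1-u_k)$, and let $J$ have endpoints $D_i\sigma_1^2$ and $D_i\sigma_2^2$. Then $K_{\alpha_1}$ and $K_{\alpha_2}$ are linearly independent on $J$. Proposition \ref{prop1}(i) gives $\varepsilon>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th4}}]
Put $u=1-\alpha/2$. By Lemma \ref{lem3}, $K_\alpha(A)>0$ for small $A$. We show that $E[s''(v)]\,b(u)<0$. Then Lemma \ref{lem4} gives $K_\alpha(A)<0$ for large $A$, and Proposition \ref{prop1}(i) with $\alpha_1=\alpha_2=\alpha$ completes the proof.

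(i) Here $s''=2$ and $Ee^2=1.99$. With $T=T(u)$,
\[
b(u)=(1-u)(Ee^2+T^2)-E(e-T)_+^2 .
\]
Since $P(e>2.1)<0.018+0.005<0.025$, we have $0<T\le2.1$. The first term is therefore at most $0.05\,(1.99+4.41)=0.32$. For standard normal $Z$, convexity in $r$ gives $E(Z-r)_+^2\ge\frac12-2\phi(0)r$. Keeping only the wide component of $f$,
\[
E(e-T)_+^2\ge E(Z-0.21)_+^2>0.33 .
\]
So $b(u)<0$.

(ii) Here $b(u)>0$. Let $\vartheta\ge0$ be a smooth nonzero function supported in $[1,2]$. Let $\omega(t)=\sin t+\frac12\sin2t$, and define
\begin{equation}\label{gn}
g_n(x)\propto\phi(x)\exp\{n^{-1}\vartheta(|x|)\,\omega(n^2|x|)\}.
\end{equation}
Clearly $g_n/\phi\to1$ uniformly. Each $g_n$ is proportional to $\phi$ outside a compact set, so R1, R2 and the hypotheses of Lemma \ref{lem4} hold. Write $\rho=\rho_{g_n}$. Two integrations by parts give
\[
E[s''(v)]=E[s'\rho]=E[\rho^2]+\tfrac12E[v(\rho^2)']=\tfrac12E[\rho(v)^2+v\rho(v)^3].
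\]
On $[1,2]$ we have $\rho(x)=-n\vartheta(x)\omega'(n^2x)+O(1)$, and $\rho(x)=x$ for the other $x>0$. Thus $E[\rho^2]=O(n^2)$. The mean of $(\omega')^3=(\cos t+\cos2t)^3$ over a period is $3/4$, so
\[
n^{-3}E[v\rho(v)^3]\to-\tfrac32\int_1^2x\,\vartheta(x)^3\phi(x)\,dx<0 .
\]
Hence $E[s''(v)]<0$ for all large $n$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor1}}]
For both densities $s''$ is bounded and continuous, and $E[s'']=E[s'\rho_g]>0$. Let $q=G^{-1}(1-\alpha/2)$ and $z=\Phi^{-1}(1-\alpha/2)$. By Lemmas \ref{lem3} and \ref{lem4}, the ratio $K_{0.1}/K_{0.05}$ has the same limit at $A=0$ and $A=\infty$ only if $qg(q)/\{z\phi(z)\}$ is the same at the two levels. To two decimals, its values are $0.82$ and $0.78$ for the logistic density, and $0.76$ and $0.68$ for $t_5$. So the two functions are linearly independent on a long enough $J$, and Proposition \ref{prop1}(i) applies.
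\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor2}}]
In the proof of Theorem \ref{th1}, R2 served only to separate $\beta$ from $A$ and to combine the two tails. For $p=0$ and one-sided intervals, the same proof gives \eqref{exp} with $K_\alpha(A)$ replaced by $\frac12K(\sqrt{A/D_i},1-\alpha)$. Proposition \ref{prop1}(i) follows as before, and Theorem \ref{th2} does not use R2.
\end{proof}

For Theorem \ref{th5} we use the parameter $t=\log\sigma=\frac12\log A$, and dots denote derivatives in $t$. Let $p_t$ be the density of $y_j$, let $\ell=\log p_t$, and let $\iota=E\dot\ell^2=4A^2\mathcal I(A)$. The prior density of $t$ is proportional to $\varpi=\iota/\int p_t^3$.

Put $h(x)=x/\sqrt{1+x^2}=2G(x)-1$. Then $s=3h^2-1$ and $xh'=h(1-h^2)$. So every $t$-derivative of the log density of $\theta_j$ is a polynomial in $h(\theta_j/\sigma)$, and is bounded. By conditioning, every $t$-derivative of $\ell$ is bounded too, uniformly in $(t,y)$.

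Below, $O(\cdot)$ for a random quantity refers to every $L^n$ norm, $n<\infty$, locally uniformly in $t$.

\begin{lemma}\label{lem5}\textbf{[Posterior moments]}
In the setting of Theorem \ref{th5}, the posterior is proper for $m\ge3$. Let $t+\delta$ be a draw from it and put $\mu_n=E[\delta^n\mid y]$. Then $\delta=O(m^{-1/2})$ and, up to errors $O(m^{-3/2})$,
\[
E[\mu_1\mid y_i]=\frac{\dot\ell(y_i)+\partial_t\log(\varpi/\iota)}{m\iota},\qquad
E[\mu_1^2\mid y_i]=\frac1{m\iota},\qquad E[\mu_2\mid y_i]=\frac2{m\iota}.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{th5}}]
Given $Y=y$, the variable $h(v)$ is uniform between $h_\pm=h((y\pm1)/\sigma)$, and $p_t(y)=(h_+-h_-)/4$. Thus
\[
h(v)=\tfrac12(h_++h_-)+2p_t(Y)(2U-1).
\]
The first term is odd in $Y$, while $p_t$ is even. Since $s=3h^2-1$ has mean zero,
\[
E[s(v)\mid U]=4E[p_t(Y)^2]\,\{3(2U-1)^2-1\}.
\]
Integration in $U$ gives \eqref{Kt2}.

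Let $q_r$ be the $r$-quantile of $\theta_i$ given $y_i$ under $t$. Put $\mathcal G(\delta,r)=P_{t+\delta}(\theta_i\le q_r\mid y_i)$ and $k_n(r)=\partial_\delta^n\mathcal G(0,r)$. As $h(q_r/\sigma)$ is affine in $r$, the functions $k_1,k_2$ are polynomials in $r$ with bounded coefficients. Also $\partial_\delta^3\mathcal G$ is bounded and $Ek_1(u)=-K(\sigma,u)$.

The function $k_1$ at parameter $t+\delta$ and argument $\mathcal G(\delta,r)$ equals $\partial_\delta\mathcal G(\delta,r)$. Differentiating at $\delta=0$ gives
\begin{equation}\label{kdot}
\dot k_1=k_2-k_1k_1',
\end{equation}
where the prime is the derivative in $r$.

Let $V=P_t(\theta_i\le\hat q_u\mid y)$, so that $\hat q_u=q_V$. By the definition of $\hat q_u$,
\[
u=E[\mathcal G(\delta,V)\mid y]=V+\mu_1k_1(V)+\tfrac12\mu_2k_2(V)+O(m^{-3/2}).
\]
Solving for $V$, with all functions now evaluated at $u$,
\[
V=u-\mu_1k_1+\mu_1^2k_1k_1'-\tfrac12\mu_2k_2+O(m^{-3/2}).
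\]
Take expectations, conditioning first on $y_i$. By Lemma \ref{lem5} and \eqref{kdot},
\[
EV-u=-\frac{\partial_t\log(\varpi/\iota)\,Ek_1+E[\dot\ell k_1+\dot k_1]}{m\iota}+O(m^{-3/2})
=\frac1{m\varpi}\,\partial_t\Big(\frac{\varpi K}{\iota}\Big)+O(m^{-3/2}).
\]
By \eqref{Kt2}, $\varpi K/\iota$ does not depend on $t$. Since $EV=P_A(\theta_i\le\hat q_u)$, the proof is complete.
\end{proof}

\section{Appendix: Proofs of the lemmas}\label{appB}

\subsection{Lemmas on the posterior}

\begin{proof}[\textbf{Proof of Lemma \ref{lem1}}]
The densities $f$ and $g$ are bounded, so each $y_j$ has density at most $C(1+A)^{-1/2}$. Fix $p$ areas with linearly independent covariates. The product of their densities has a constant integral over $\beta$. So the likelihood $p_\eta(y)$ satisfies
\begin{equation}\label{lik}
\int p_\eta(y)\,d\beta\le C^m(1+A)^{-(m-p)/2}.
\end{equation}
With R4, this proves propriety.

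Let $\hat\beta$ be the least squares estimator, and put
\[
W=\Big(\hat\beta,\ \frac1m\sum_j|y_j-x_j^\top\hat\beta|\Big),\qquad
W_\eta=\Big(\beta,\ \frac1m\sum_jE|\sqrt A\,v+\sqrt{D_j}\,e|\Big).
\]
Under $P_\eta$, the law of $W-W_\eta$ does not depend on $\beta$. The Marcinkiewicz--Zygmund inequality and R3 give $E_\eta|W-W_\eta|^3\le C(1+A)^{3/2}m^{-3/2}$.

The derivative of $E|\sigma v+e|$ in $\sigma$ is $E[v\{1-2F(-\sigma v)\}]$. It is continuous, and it is positive as the covariance of $v$ with a strictly increasing function of $v$. Hence $|W_\eta-W_{\eta^*}|\ge2c\min(1,|\eta-\eta^*|)$ for $\eta\in\mathcal C$ and all $\eta^*$.

On the event in the lemma, there are thus two possibilities. Either $|W-W_\eta|\ge cr$, or else $|W|\le C_0$ and $|W-W_{\eta^*}|\ge cr$, where $C_0$ depends only on $\mathcal C$. Markov's inequality handles the first. By symmetry of $\M$, the second has measure at most
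\[
\int P_\eta(|W|\le C_0,\ |W-W_\eta|\ge cr)\,\pi(d\eta).
\]
Split this integral at $A=A_0$. For $A\le A_0$, write $\hat\beta=\beta+(\hat\beta-\beta)$ and integrate over $\beta$ first. The condition $|\hat\beta|\le C_0$ leaves a set of bounded volume, so Markov's inequality gives $C(\sqrt m\,r)^{-3}$.

For $A>A_0$, note that $\{|W|\le C_0\}\subset\{\sum_j|y_j|\le Cm\}$, a set of volume at most $C^m$. By \eqref{lik} and R4, this part is $O(2^{-m})$ if $A_0$ is a large enough constant. Finally, deleting area $i$ preserves R3.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem2}}]
Let $p(y;\mu,A,D)$ be the density of $\mu+\sqrt A\,v+\sqrt D\,e$. It is positive, and it is jointly continuous together with its first derivatives in $(\mu,A)$. Its score is the conditional expectation of $(\rho_g(v)/\sqrt A,\ s(v)/(2A))$, so it has locally bounded third moments. By Scheff\'e's lemma and uniform integrability, $\nabla\sqrt p$ is therefore continuous in $L^2$ as a function of $(\mu,A,D)$. This gives equicontinuity of $\mathcal F_m$, and differentiability in quadratic mean uniformly in $j$.

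Neither score vanishes identically, since $E[Y\rho_g(v)]=\sigma$ and $E[|Y|s(v)]=\sigma\,\partial_\sigma E|Y|>0$. Under R2 the location score is odd in $y-\mu$ and the scale score is even. With R3, this proves the claims about $\mathcal F_m$.

Passing to subsequences, assume that $\pi_m$ and $\mathcal F_m$ converge locally uniformly, the latter to $\mathcal F$. Fix $\eta$, and let $Z_m(h)$ be the likelihood ratio of $\eta+h/\sqrt m$ to $\eta$ based on $y_{-i}$. For independent observations, uniform differentiability in quadratic mean and bounded third moments of the scores imply local asymptotic normality \citep[Section II.3]{IH}. That is, for each $h$,
\[
Z_m(h)-\tilde Z_m(h)=o_p(1),\qquad \tilde Z_m(h)=\exp(h^\top\xi_m-\tfrac12h^\top\mathcal Fh),\qquad \xi_m\Rightarrow N(0,\mathcal F).
\]
The variables $Z_m(h)$ are uniformly integrable, because they and their limit have mean one. So $E_\eta[|Z_m(h)-\tilde Z_m(h)|\ind\{|\xi_m|\le N\}]\to0$ for every $N$. By dominated convergence, $\int_{|h|\le r}|Z_m-\tilde Z_m|\,dh=o_p(1)$ for every $r$.

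By R4, the prior is asymptotically constant on this ball. Hence the posterior of $h=\sqrt m(\eta^*-\eta)$ and the law $N(\mathcal F^{-1}\xi_m,\mathcal F^{-1})$, both conditioned on $|h|\le r$, approach each other in total variation. Integrate over $\eta$ in a compact set and let $r\to\infty$, using Lemma \ref{lem1}. In the resulting weak limit, $h$ given $\eta$ is $N(0,2\mathcal F(\eta)^{-1})$. Lemma \ref{lem1} also makes $|h|^2\ind\{|h|\le\delta\sqrt m\}$ uniformly integrable, so the second moments converge.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem5}}]
We have $|\dot\ell|\le2$ and $\int|\dot p_t|\le\sigma E|v|=\sigma$, so $\iota\le\min(4,2\sigma)$. Since $P(|Y|\le1+\sigma)\ge2^{-1/2}$, H\"older's inequality gives $\int p_t^3\ge c(1+\sigma)^{-2}$. Hence $\varpi\le C\bar\varpi$, where $\bar\varpi(t)=e^t+e^{2t}$. As $p_t\le\frac12\min(1,e^{-t})$, the posterior is proper for $m\ge3$.

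As $|y|\to\infty$, we have $p_t(y)\sim\frac12e^{2t}|y|^{-3}$ and $\dot\ell\to2$. So $t$ is identifiable, $\iota>0$, and $\varpi$ is smooth and positive. Let $\mathcal A(\delta)=\int\sqrt{p_tp_{t+\delta}}$. Since $\int\sqrt{p_t}<\infty$, we have $\mathcal A(\delta)\le Ce^{-\delta/2}$. As $\delta\to-\infty$, $p_{t+\delta}$ tends in $L^1$ to $f\ne p_t$. These facts give $\mathcal A(\delta)\le\exp\{-c\min(\delta^2,1)\}$.

The likelihood ratio $Z(\delta)$ satisfies $|(\log Z)''|\le Cm$. Integrating over an interval of length $m^{-1/2}$ next to $0$, on the side where $\delta Z'(0)\ge0$, gives $\int Z\varpi\ge cm^{-1/2}$. Now partition the line into cells of length $m^{-1/2}$. On each cell, $Z$ is at most $C$ times its larger endpoint value. So the posterior probability of a cell is at most
\[
\min\Big\{1,\ C\sum Z(\delta)\bar\varpi(t+\delta)\Big\}\le C\sum\{Z(\delta)\bar\varpi(t+\delta)\}^{1/2},
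\]
with sums over the two endpoints. Its expectation is at most $C\sum\bar\varpi(t+\delta)^{1/2}\mathcal A(\delta)^m$. Summing over cells gives $E|\delta|^n=O(m^{-n/2})$ for every $n$.

Let $L_n=\sum_j\partial_t^n\ell(y_j)$. Integrate the derivative of the posterior density against $1$ and against $\delta$, inserting a smooth cutoff that equals one on $|\delta|\le1$. The moment bounds make the effect of the cutoff negligible. Taylor's formula then gives
\begin{align*}
L_1+L_2\mu_1+\tfrac12L_3\mu_2+\partial_t\log\varpi&=O(m^{-1/2}),\\
L_1\mu_1+L_2\mu_2&=-1+O(m^{-1/2}).
\end{align*}
Put $\xi=L_1/(m\iota)$. The sums $L_1$, $L_2+m\iota$ and $L_3-mE\dddot\ell$ are $O(m^{1/2})$. So $\mu_1=\xi+O(m^{-1})$ and $\mu_2=\xi^2+(m\iota)^{-1}+O(m^{-3/2})$. Substituting back,
\[
m\iota\mu_1=L_1+(L_2+m\iota)\xi+\tfrac m2E[\dddot\ell]\{\xi^2+(m\iota)^{-1}\}+\partial_t\log\varpi+O(m^{-1/2}).
\]
Given $y_i$, the means of $L_1$, $(L_2+m\iota)\xi$ and $m\xi^2$ are $\dot\ell(y_i)$, $E[\dot\ell\ddot\ell]/\iota+O(m^{-1})$ and $1/\iota+O(m^{-1})$. Since $E[\dot\ell\ddot\ell]+E[\dddot\ell]=-\partial_t\iota$, the three formulas follow.
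\end{proof}

\subsection{Lemmas on the function $K$}

Both expansions of $K$ use the following bound on how far a weak observation can move a quantile.

\begin{lemma}\label{lem6}\textbf{[Auxiliary bound]}
Let $\xi$ and $\zeta$ be independent, with densities satisfying R1. Let $F_\xi$ be the distribution function of $\xi$ and $q=F_\xi^{-1}(u)$. For $t>0$, let $Q(y)$ be the $u$-quantile of $\xi$ given $t\xi+\zeta=y$. Let $N_t(x)$ be the probability, given $\xi=x$, that $\ind\{\xi\le Q(t\xi+\zeta)\}\ne\ind\{\xi\le q\}$. Then, with $C$ free of $t$ and $x$,
\[
N_t(x)\le C\left\{\frac{t(1+|x|)}{|F_\xi(x)-u|}\right\}^3\qquad(x\ne q).
\]
\end{lemma}

\begin{proof}
Suppose that $x>q$. Put $\mathcal B=\{y:Q(y)\ge x\}$ and $P(x')=\Pr(tx'+\zeta\in\mathcal B)$, so that $N_t(x)=P(x)$. The score of $\zeta$ has a finite third moment, so H\"older's inequality gives $|P'|\le CtP^{2/3}$. Thus $P^{1/3}$ is $Ct$-Lipschitz.

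On $\mathcal B$, the conditional probability of $\{\xi\le x\}$ is at most $u$. So $E[(\ind\{\xi\le x\}-u)P(\xi)]\le0$. With $n=P(x)^{1/3}$ and $r=t(1+|x|)$, it follows that
\[
\{F_\xi(x)-u\}\,n^3\le E|P(\xi)-P(x)|\le C(n^2r+r^3),
\]
where we used $E|\xi|^3<\infty$. If $n\le r$, the claim is immediate. Otherwise the display gives $\{F_\xi(x)-u\}n\le2Cr$. The case $x<q$ is the same with $\mathcal B=\{Q<x\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem3}}]
For fixed $(v,e)$, the variable $U$ is continuous in $\sigma$, and $P(U=u)=0$. So $K$ is continuous in $\sigma$ by dominated convergence.

Apply Lemma \ref{lem6} with $(\xi,\zeta,t)=(v,e,\sigma)$. Since $sg=-(xg)'$, we have $-E[s(v)\ind\{v\le q\}]=qg(q)$. The events $\{U\le u\}$ and $\{v\le q\}$ have the same probability. Hence, with $s(0)=-1$,
\begin{equation}\label{small}
K(\sigma,u)-qg(q)=-\int\{s(x)-s(q)\}\sgn(x-q)N_\sigma(x)g(x)\,dx .
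\end{equation}
This tends to zero by dominated convergence.

Let $q\ne0$. By Lemma \ref{lem6} and R1, the range $|x-q|>|q|/2$ contributes $O(\sigma^3)$. On the remaining range put $x=q+\sigma r$. Then $N_\sigma(x)\le C\min(1,|r|^{-3})$ and $|s(x)-s(q)|\le C\sigma|r|$. Given $v=x$, the event $\{U\le u\}$ says that
\[
\int(\ind\{x'\le x\}-u)\,g(x')f(e+\sigma(x-x'))\,dx'\le0 .
\]
For fixed $r$ and $e\ne0$, the left side is $\sigma g(q)f(e)\{r-\tau(q)\rho_f(e)\}+o(\sigma)$, because $f$ is Lipschitz and differentiable at $e$. So for almost every $r$,
\[
\sgn(r)N_\sigma(q+\sigma r)\to P\{\tau(q)\rho_f(e)\ge r\}-\ind\{r\le0\}.
\]
The integral of $r$ times this limit is $\frac12\tau(q)^2E[\rho_f(e)^2]$. Dominated convergence in \eqref{small} gives the stated expansion.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem4}}]
Put $t=1/\sigma$ and $T=T(1-u)$. Observing $Y$ is the same as observing $te+v$. Given this sum, the conditional distribution function of $e$, evaluated at $e$, is $1-U$. Let
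\[
\chi=\ind\{1-U\le1-u\}-(1-u),\qquad \chi_0=\ind\{e\le T\}-(1-u).
\]
Then $K(\sigma,u)=E[\chi s(v)]$. Also $\chi$ has mean zero given $te+v$, and $v+t(e-T)$ is a function of that sum. Therefore
\begin{equation}\label{large}
K(\sigma,u)=-E\big[\chi\,\{s(v+t(e-T))-s(v)\}\big].
\end{equation}
The expression in braces is at most $Ct|e-T|(1+|v|)+Ct^2(e-T)^2$ in absolute value.

Apply Lemma \ref{lem6} with $(\xi,\zeta)=(e,v)$ at level $1-u$, so that $N_t(e)=P(\chi\ne\chi_0\mid e)$. By the Cauchy--Schwarz inequality given $e$, replacing $\chi$ by $\chi_0$ changes \eqref{large} by at most
\[
Ct\,E\big[|e-T|N_t(e)^{1/2}\big]+Ct^2E\big[(e-T)^2N_t(e)\big].
\]
The first term is $O(t^{5/2})$, since $|e-T|(1+|e|)^{3/2}|F(e)-F(T)|^{-3/2}$ is integrable. The second is $o(t^2)$ by dominated convergence.

Finally let $\bar s(r)=E[s(v+r)]$. Then $\bar s(0)=0$, and $\bar s'(0)=0$ by symmetry. So $|\bar s(r)|\le Cr^2$ and $\bar s(r)/r^2\to\frac12E[s''(v)]$ as $r\to0$. As $\chi_0$ depends only on $e$,
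\[
t^{-2}K(\sigma,u)=-t^{-2}E\big[\chi_0\,\bar s(t(e-T))\big]+o(1)\to-\tfrac12E[s''(v)]\,b(1-u).\qedhere
\]
\end{proof}

\end{document}
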